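\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Law}{\mathcal L}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad}

\title{No Consistent Diffusion Sampler Inherits Stability\\ from the Learned Reverse-Time Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou recently showed that Euler--Maruyama can diverge in Wasserstein distance for an $L^2$-accurate score whose reverse-time process is stable. Taming the scheme repairs that example. We prove that no change of scheme repairs the phenomenon. In dimension $d\ge2$, take any sequence of algorithms, each reading the score at finitely many noise levels, that converges weakly on smooth compactly supported perturbations of the true score. The algorithms may be implicit, adaptive, randomized, and arbitrarily expensive. We construct one smooth score with arbitrarily small $L^2$ error whose reverse-time process has Gaussian tails and ends \emph{exactly} at the target law. Along a subsequence, every positive moment of the algorithms' output nevertheless diverges. For $d\ge3$ and pointwise evaluations, a time-independent perturbation already gives divergence with stable continuous dynamics.

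The dimension and the exponent are both sharp. If $d=1$, or if the score error is finite in $L^r$ for a given $r>2$, one randomized sampler converges in every $W_p$ whenever the learned process is stable. The exponent used by score matching is therefore exactly the critical one.
\end{abstract}

\section{Introduction}

A score-based sampler is a numerical method for a stochastic differential equation whose drift is a learned score $\widehat s_t$. Training compares $\widehat s_t$ with the true score $s_t$ under the forward marginals $p_t$. It controls the case $r=2$ of the \emph{on-path} error
\begin{equation}
\mathcal E_r=\int_\delta^T\E_{p_t}|\widehat s_t-s_t|^r\,dt.
\label{eq:error}
\end{equation}
Zhou \cite[Theorem 3.1]{zhou} constructed a smooth score with small $\mathcal E_2$ and a stable reverse-time process for which all Euler--Maruyama moments diverge. That score points inward at infinity, so the tamed Euler scheme converges for it in every $L^p$ \cite[Theorem 2.2]{sabanis}. This leaves a question:

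``Is there some numerical method, however elaborate, that is stable whenever the on-path error is small and the learned reverse-time process is stable?''

We show that in dimension $d\ge2$ there is none. We ask of a method only that it be \emph{consistent}: it should converge weakly to the learned endpoint when the score error is smooth and compactly supported. It may choose noise levels adaptively and at random, and it may inspect the whole function $\widehat s_t$ at each chosen level. For every such method, Theorem~\ref{thm:main} gives a single smooth score on which its moments are unbounded. The continuous process for this score is a perfect generator, in that its endpoint law is exactly $p_\delta$. For $d\ge3$ and pointwise evaluations, Theorem~\ref{thm:static} gives a second example whose error is time-independent and uniformly small in $t$.

The construction has a visible part and a hidden part. The visible part is a decoy that carries a little mass very far. A consistent method must eventually reproduce this behavior. We then change the field on a set so small that this run of the method is unlikely to query it, and the change stops the continuous process from being carried away. The difficulty is to pay for the change. Displacing mass by a unit distance in time $\theta$ normally costs $1/\theta$ in squared error, and $\theta$ is dictated by the method. However, the error is measured under $p_t$, whatever the law of the learned process. Mass can therefore be compressed into tiny droplets and moved almost for free. For $d\ge2$ the total cost stays bounded as $\theta\to0$.

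We also prove a matching positive result. For $r\ge2$, a sampler that converges in Wasserstein distance on all stable fields with small $\mathcal E_r$ exists if and only if $r>2$ or $d=1$ (Corollary~\ref{cor:dichotomy}).

Related work begins with the divergence of explicit Euler for superlinear drifts \cite{hjk}, which Zhou placed in a region nearly invisible to \eqref{eq:error}. We follow Zhou in hiding all perturbations in the tails. Lower bounds for general SDE methods give arbitrarily slow convergence, both pathwise \cite{jmy} and for expectations \cite{my}. Our query model extends that of \cite{my}. The coefficients there are bounded, so Euler's method still converges for each fixed equation. Query lower bounds for diffusion sampling \cite{xunprice,wangzhang} also alter the score where an algorithm is unlikely to look. They count the queries needed for a given accuracy, whereas our obstruction holds with no limit on the number of queries. Several of our tools are classical. The diagonal argument is of the kind used for learning in the limit \cite{gold}. The traps in Theorem~\ref{thm:static} use the capacity scaling of perforated domains \cite{rt,cm}, and the role of $L^2$ equi-integrability in drift homogenization was identified in \cite{bg}. The one-dimensional argument uses renormalization in the spirit of \cite{dl}.

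\section{Setup}

Let $\mu_0$ be any probability law supported in $B(0,M)\subset\R^d$. Put $p_t=\mu_0*N(0,tI_d)$ and $s_t=\nabla\log p_t$, and fix $0<\delta<T$. We use the reverse time $u=T-t\in[0,\tau]$, where $\tau=T-\delta$, and write
\[
\pi_u=p_{T-u},\qquad b^*(u,x)=s_{T-u}(x).
\]
Differentiating the Gaussian convolution shows that all spatial derivatives of $b^*$ of positive order are bounded, and that
\begin{equation}
|b^*|\le C(1+|x|),\quad
|\partial_u\log\pi_u|\le C(1+|x|^2),\quad
ce^{-C|x|^2}\le\pi_u\le Ce^{-c|x|^2}.
\label{eq:basic}
\end{equation}

A \emph{field} is a smooth map $b:[0,\tau]\times\R^d\to\R^d$. It represents the learned score $\widehat s_t=b(T-t,\cdot)$, whose error \eqref{eq:error} we denote by $\mathcal E_r(b)$. Its process $Z=Z^b$ solves
\[
dZ_u=b(u,Z_u)\,du+dB_u,\qquad Z_0\sim p_T.
\]
The exact process $U=Z^{b^*}$ has marginals $\pi_u$. A field is \emph{stable} if $Z^b$ does not explode and $\E\sup_u|Z^b_u|^q<\infty$ for every $q>0$.

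The variable $\Xi=1+|Z_0|+\sup_u|B_u|$ satisfies $\Pp(\Xi>x)\le Ce^{-cx^2}$. Suppose that, along a path and up to a time $u_1$, we have $b(u,Z_u)=b^*(u,Z_u)$ whenever $|Z_u|>R$. Gr\"onwall's inequality, started at the last visit to $\overline B(0,R)$ or at time $0$, gives
\begin{equation}
\sup_{u\le u_1}|Z_u|\le C_0(R+\Xi).
\label{eq:gronwall}
\end{equation}
If $b=b^*$ on $B(0,R)$, then $Z$ and $U$ agree until they leave that ball. Their path laws therefore satisfy
\begin{equation}
\TV(\Law(Z),\Law(U))\le\Pp\bigl(\sup_u|U_u|\ge R\bigr)\le Ce^{-cR^2}.
\label{eq:tv}
\end{equation}

\paragraph{Samplers.}
A \emph{sampler} is a sequence of randomized algorithms. The $n$th algorithm draws a seed whose law does not depend on $b$, makes queries one at a time, and returns $Y_n(b)\in\R^d$. Each query, the decision to stop, and the output are measurable functions of the seed and the earlier answers. On every field the number of queries is almost surely finite. There is no other restriction on cost, and the algorithms may know $\mu_0$.

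A \emph{point sampler} queries a pair $(u,x)$ and receives $b$ and all its derivatives there. A \emph{level sampler} queries a time $u$ and receives this information for all $x$ at once. Every point sampler can be regarded as a level sampler.

A \emph{test field} is a field $b$ for which $b-b^*$ has compact support. A sampler is \emph{consistent} if $Y_n(b)$ converges in law to $Z^b_\tau$ for every test field. Test fields are smooth and globally Lipschitz, and their denoisers $x+t\widehat s_t(x)$ are bounded. Thus the usual explicit, implicit, tamed, splitting, and randomized midpoint schemes are consistent. So is Euler--Maruyama with the denoiser projected onto balls whose radii tend to infinity.

\paragraph{Notation.}
Unless stated otherwise, $C,c>0$ depend only on $d,M,\delta,T$ and may change from line to line. We write $\Law$ for law and $W_p$ for Wasserstein distance, and we identify a law with its density.

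\section{The obstruction for every consistent sampler}

A spike of duration $\theta$ with bounded $L^2$ norm has $L^1$ norm $O(\sqrt\theta)$ on bounded sets. One might therefore expect that whatever a randomized schedule misses has little effect on the process. This is true in dimension one, as Section~\ref{sec:positive} shows. It fails in every higher dimension.

\subsection{An exact generator on which the sampler diverges}

\begin{theorem}[Divergence of every consistent sampler]
\label{thm:main}
Let $d\ge2$ and fix a consistent level sampler. Let $\eps>0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is a single field $b$ with the following properties.
\begin{enumerate}
\item \emph{Small score error.} We have $\mathcal E_2(b)\le\eps$, and $b=b^*$ for $|x|\le1/\eps$.
\item \emph{Stable dynamics with an exact endpoint.} The process $Z=Z^b$ does not explode, and
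\[
\Pp\bigl(\sup_u|Z_u|>x\bigr)\le Ce^{-cx^2},\qquad
\TV(\Law(Z),\Law(U))\le\eps,\qquad
\Law(Z_\tau)=p_\delta.
\]
\item \emph{Numerical divergence.} There are $n_1<n_2<\cdots$ such that $\E\,\Phi(|Y_{n_j}(b)|)\to\infty$.
\end{enumerate}
In particular, with $\Phi(x)=\log(1+x)$,
\[
\E|Y_{n_j}(b)|^q\to\infty\quad(q>0),\qquad
W_p\bigl(\Law(Y_{n_j}(b)),p_\delta\bigr)\to\infty\quad(p\ge1).
\]
Consistency is needed only on test fields with $\mathcal E_2\le\eps$.
\end{theorem}

\begin{proof}
\step{Step 1: prescribe the marginals.}
Let a function $e$ and a vector field $J$ be smooth and compactly supported on $[a,a']\times\R^d$. Assume $\partial_ue+\nabla\cdot J=0$ and $\pi+e>0$, and define
\begin{equation}
g[e,J]=\frac{J+\frac12\nabla e-b^*e}{\pi+e}.
\label{eq:g}
\end{equation}
Since $\partial_u\pi=\frac12\Delta\pi-\nabla\cdot(b^*\pi)$, substitution shows that $\rho=\pi+e$ satisfies
\[
\partial_u\rho=\tfrac12\Delta\rho-\nabla\cdot\bigl((b^*+g[e,J])\rho\bigr).
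\]
This drift has bounded spatial derivatives, and $\rho$ has Gaussian decay. Pairing $\rho$ with solutions of the backward Kolmogorov equation shows that the diffusion with this drift, started from $\rho_a$, has marginals $\rho_u$.

\step{Step 2: build one stage of the decoy.}
All indices below satisfy $k\ge k_0$, where $k_0$ is large in terms of $d,M,\delta,T,\eps$. Let $\mathbf v$ be the first coordinate vector, and put
\[
x_k=k\mathbf v,\quad Q_k=\overline B(x_k,20),\quad
\ell_k=e^{-k^{3/2}},\quad a_k=\tau-\ell_k,\quad I_k=[a_k,a_{k+1}].
\]
Then $\ell_k/2\le|I_k|\le\ell_k$. Fix $\chi\in C_c^\infty(B(0,5);[0,1])$ with $\chi=1$ on $B(0,4)$, and set
\[
\kappa=\tfrac12\min_{Q_k}p_\delta,\qquad
f=\chi(\cdot-x_k)^{4d}(p_\delta-\kappa),\qquad
e_0=f(\cdot-12\mathbf v)-f.
\]
We have $p_\delta-f\ge\kappa$ on $Q_k$, and $p_\delta+e_0$ equals the constant $\kappa$ on $B(x_k,4)$. By \eqref{eq:basic}, on $I_k\times Q_k$,
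\begin{equation}
|b^*|\le Ck,\qquad
p_\delta+|f|+|\nabla f|\le e^{Ck}\kappa,\qquad
|\pi_u-p_\delta|\le e^{Ck}\ell_k\kappa.
\label{eq:local}
\end{equation}
Since $p_\delta/\kappa-1\ge1$ on $Q_k$, we also have $f/\kappa=\psi^{4d}$ with $\psi\ge0$ smooth and $\|\psi\|_{C^1}\le e^{Ck}$.

A small correction will make the decoy smooth in time. We claim that there is a smooth vector field $V$ on $I_k\times\R^d$, supported in $I_k\times\operatorname{supp}e_0$ and zero at both ends of $I_k$, such that
\begin{equation}
|\nabla\cdot V|+|\nabla(\nabla\cdot V)|\le\ell_k\kappa,\qquad
|\partial_uV|\le e^{Ck}\kappa,
\label{eq:V}
\end{equation}
and such that, with $\tilde e=e_0-\nabla\cdot V$,
\begin{equation}
\partial_uV+\tfrac12\nabla\tilde e-b^*\tilde e
\quad\text{vanishes to infinite order at both ends of }I_k.
\label{eq:flat}
\end{equation}
At an endpoint $a$, condition \eqref{eq:flat} determines the derivatives $V_j=\partial_u^jV(a,\cdot)$ recursively from $V_0=0$. They are supported in $\operatorname{supp}e_0$, and $V_1=b^*e_0-\frac12\nabla e_0$ is bounded by $e^{Ck}\kappa$. Take Borel's series
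\[
\sum_{j\ge1}\xi\bigl(L_j(u-a)\bigr)\frac{(u-a)^j}{j!}V_j,
\]
where $\xi$ is a bump function equal to $1$ near $0$ and the $L_j$ are large. The time derivative of the first term is at most $C|V_1|$ for every $L_1$. All other contributions to \eqref{eq:V} can be made arbitrarily small by enlarging the $L_j$. The series for the two endpoints can be given disjoint supports, and their sum proves the claim.

Choose $\Psi\in C_c^\infty(B(0,4))$ equal to the second coordinate near $\overline B(0,3)$. Then $w=(\partial_2\Psi,-\partial_1\Psi,0,\dots,0)$ is divergence-free and equals $\mathbf v$ on $\overline B(0,3)$. Let $\zeta_k$ be smooth and supported in the middle third of $I_k$, with $0\le\zeta_k\le C/\ell_k$ and $\int\zeta_k=1$. Define
\[
\tilde J=\partial_uV+\kappa\,\zeta_k(u)\,w(x-x_k),\qquad
\tilde g_k=g[\tilde e,\tilde J]\,\mathbf 1_{I_k}(u).
\]
We have $\partial_u\tilde e+\nabla\cdot\tilde J=0$. By \eqref{eq:local} and \eqref{eq:V}, the denominator $\pi+\tilde e$ is at least $\kappa/2$ on $Q_k$, and it equals $\kappa(1+O(e^{Ck}\ell_k))$ on $B(x_k,4)$. Hence
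\begin{equation}
|\tilde g_k(u,x)-\zeta_k(u)w(x-x_k)|\le e^{Ck}.
\label{eq:decoy}
\end{equation}
By \eqref{eq:flat}, $\tilde g_k$ is a smooth field supported in $I_k\times Q_k$.

\step{Step 3: neutralize the stage in two short windows.}
For $0<\theta<|I_k|/3$, let
\[
O_{k,\theta}=(a_k,a_k+\theta)\cup(a_{k+1}-\theta,a_{k+1}).
\]
Apply Lemma~\ref{lem:transport}, translated to $x_k$ and to the first window. It gives a smooth pair $(F,G)$ supported in $Q_k$, with $F\ge0$ and $\partial_uF+\nabla\cdot G=0$. The pair equals $(f/\kappa,0)$ near the start of the window and $(f(\cdot-12\mathbf v)/\kappa,0)$ near its end. Moreover,
\begin{equation}
\iint\frac{|G|^2+|\nabla F|^2}{(1+F)^2}\,dx\,du\le e^{Ck},
\qquad\text{independently of }\theta.
\label{eq:cost}
\end{equation}
Let $\omega(u)$ rise smoothly from $0$ near the start of the window to $1$ near its end, with $|\omega'|\le C/\theta$. On this window put
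\[
e=\kappa F-f-\omega\,\nabla\cdot V,\qquad J=\kappa G+\partial_u(\omega V).
\]
Use the same formulas on the second window, with $F,G,\omega$ reversed in time and the sign of $G$ changed. Between the windows put $(e,J)=(\tilde e,\tilde J)$. The resulting pair is smooth, satisfies the continuity equation, and vanishes near both ends of $I_k$.

In the windows, $\pi+e\ge\kappa(\frac12+F)$ on $Q_k$. Also $|V|\le\theta e^{Ck}\kappa$ there, so $|\partial_u(\omega V)|\le e^{Ck}\kappa$. Thus $g_{k,\theta}=g[e,J]\mathbf 1_{I_k}$ is a smooth field supported in $I_k\times Q_k$, and in the windows
\[
|g_{k,\theta}|\le C\,\frac{|G|+|\nabla F|}{1+F}+e^{Ck}.
\]
At all times outside $O_{k,\theta}$ it equals $\tilde g_k$. By \eqref{eq:basic}, \eqref{eq:decoy}, and \eqref{eq:cost},
\begin{equation}
\iint\bigl(|g_{k,\theta}|^2+|\tilde g_k|^2\bigr)\pi_u\,dx\,du
\le Ce^{-ck^2}\bigl(e^{Ck}+\ell_k^{-1}\bigr)\le e^{-k}.
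\label{eq:budget}
\end{equation}
By Step 1, the drift $b^*+g_{k,\theta}$ carries $\pi_{a_k}$ exactly to $\pi_{a_{k+1}}$.

\step{Step 4: control any sum of neutralized stages.}
Let $\mathcal K$ be any set of integers $k\ge k_0$, each with an admissible width $\theta(k)$, and put
\begin{equation}
b=b^*+\sum_{k\in\mathcal K}g_{k,\theta(k)}.
\label{eq:sum}
\end{equation}
The sum is locally finite, so $b$ is smooth. The intervals $I_k$ have disjoint interiors, so item~1 follows from \eqref{eq:budget} when $k_0$ is large. The total variation bound follows from \eqref{eq:tv}.

On each interval $[0,a_k]$ only finitely many terms are present. Hence $Z$ exists on $[0,\tau)$, and $Z_{a_k}\sim\pi_{a_k}$ for every $k$. During $I_k$ the process follows the exact drift until it meets $Q_k$. Therefore
\[
\Pp(Z_u\in Q_k\text{ for some }u\in I_k)
\le\Pp\bigl(\sup_u|U_u|\ge k-20\bigr)\le Ce^{-ck^2}.
\]
Let $K$ be the supremum of the indices for which this event occurs, with $K=0$ if there are none. Then $\Pp(K>x)\le Ce^{-cx^2}$. Along the path, the drift is exact whenever $|Z_u|>K+20$. By \eqref{eq:gronwall},
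\[
\sup_{u<\tau}|Z_u|\le C_0(K+20+\Xi).
\]
This excludes explosion at time $\tau$ and proves the tail bound. Finally, $Z_\tau=\lim_kZ_{a_k}$ has law $p_\delta$. Thus items~1 and~2 hold for every field of the form \eqref{eq:sum}.

\step{Step 5: show that the decoy alone carries mass far away.}
Let $b$ have the form \eqref{eq:sum} with all indices smaller than $k$. For $N>k$, consider
\[
\tilde b=b+\sum_{i=k}^{N-1}\tilde g_i.
\]
This is a test field, and $\mathcal E_2(\tilde b)\le\eps$ by \eqref{eq:budget}. Compare $\tilde Z=Z^{\tilde b}$ on $[a_k,\tau]$ with the curve
\[
y(u)=x_k+\mathbf v\sum_{i=k}^{N-1}\int_0^u\zeta_i.
\]
It moves from $x_i$ to $x_{i+1}$ during $I_i$ for $k\le i<N$, and then rests at $x_N$. If $u\in I_i$ with $i\ge k$ and $|x-y(u)|\le2$, then \eqref{eq:basic} and \eqref{eq:decoy} give $|\tilde b(u,x)-y'(u)|\le e^{Ci}$. We may assume $\sum_{i\ge k_0}e^{Ci}\ell_i\le1/2$. On the event
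\[
|\tilde Z_{a_k}-x_k|\le\tfrac12,\qquad \sup_{u\ge a_k}|B_u-B_{a_k}|\le\tfrac12,
\]
the distance $|\tilde Z_u-y(u)|$ is at most $3/2$ up to the first time it equals $2$. So it never equals $2$. Since $\tilde Z_{a_k}\sim\pi_{a_k}$, we obtain
\begin{equation}
\Pp(|\tilde Z_\tau|>N-2)\ge3q_k,
\label{eq:far}
\end{equation}
where $q_k>0$ does not depend on $N$.

\step{Step 6: diagonalize against the sampler.}
Start from $b^0=b^*$, $k_1=k_0$, and $n_0=0$. At round $j$, suppose that $b^{j-1}$ has the form \eqref{eq:sum} with all indices smaller than $k_j$. Choose $N_j>k_j$ with $q_{k_j}\Phi(N_j-2)\ge j$, and put
\[
\tilde b^j=b^{j-1}+\sum_{k_j\le k<N_j}\tilde g_k.
\]
Consistency, \eqref{eq:far}, and the portmanteau theorem give $n_j>n_{j-1}$ with
\[
\Pp\bigl(|Y_{n_j}(\tilde b^j)|>N_j-2\bigr)\ge2q_{k_j}.
\]
The sets
\[
S_\theta=(\tau-\theta,\tau)\cup\bigcup_{k_j\le k<N_j}O_{k,\theta}
\]
decrease to the empty set as $\theta\downarrow0$. Algorithm $n_j$ makes finitely many queries on $\tilde b^j$. We can therefore choose an admissible $\theta_j$ such that it queries $S_{\theta_j}$ with probability at most $q_{k_j}$. Set
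\[
b^j=b^{j-1}+\sum_{k_j\le k<N_j}g_{k,\theta_j},
\]
and choose $k_{j+1}\ge N_j$ with $a_{k_{j+1}}>\tau-\theta_j$.

The limit $b=\lim_jb^j$ has the form \eqref{eq:sum}. At every time outside $S_{\theta_j}$, it agrees with $\tilde b^j$ together with all derivatives. Run algorithm $n_j$ on both fields with the same seed. If the run on $\tilde b^j$ avoids $S_{\theta_j}$, the two runs are identical. Hence
\[
\Pp\bigl(|Y_{n_j}(b)|>N_j-2\bigr)\ge q_{k_j},\qquad
\E\,\Phi(|Y_{n_j}(b)|)\ge j.
\]
This proves item~3. The final assertions follow from $\log(1+x)\le C_q(1+x^q)$ and $W_p(\Law(Y),p_\delta)\ge\E|Y|-\E|U_\tau|$.
\end{proof}

A weakly convergent sequence is tight, so it has bounded $\Phi$-moments for some unbounded $\Phi$. The theorem shows that no such $\Phi$ can be fixed in advance, however slowly it grows.

\subsection{A time-independent obstruction}

The error above is small after integration in time, while the error in \cite[Theorem 3.1]{zhou} is small uniformly in time. For $d\ge3$ we can meet this stronger requirement against all point samplers. The hidden part is now a sparse array of static traps.

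\begin{theorem}[Divergence with uniformly small error]
\label{thm:static}
Let $d\ge3$ and $\eps>0$, and fix a consistent point sampler. There is a smooth $g:\R^d\to\R^d$ such that $b=b^*+g$ has the following properties.
\begin{enumerate}
\item \emph{Small score error.} $\sup_{t\in[\delta,T]}\E_{p_t}|g|^2\le\eps$.
\item \emph{Stable dynamics.} The field $b$ is stable, and $\TV(\Law(Z^b),\Law(U))\le\eps$.
\item \emph{Numerical divergence.} Along one subsequence, $\E|Y_{n_j}(b)|^q\to\infty$ for every $q>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Step 1: add an outward decoy.}
Start from $b^0=b^*$, $N_0=n_0=0$, and a large $k_1$. At round $j$, write $k=k_j$ and suppose that $b^{j-1}=b^*$ outside $B(0,k)$. Put $N=N_j=e^{k^3}$ and
\[
\tilde g_j(x)=\chi_j(x)|x|x,\qquad \tilde b^j=b^{j-1}+\tilde g_j.
\]
Here $0\le\chi_j\le1$ is smooth, equals $1$ for $k+1\le|x|\le N$, and is supported in $k<|x|<N+1$.

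Consider the event that $k+3\le|Z_0|\le k+4$ and $\sup_u|B_u|\le1$. On it, $X=Z^{\tilde b^j}-B$ satisfies
\[
\frac{d}{du}|X|\ge(|X|-1)^2-C(2+|X|)\ge\tfrac12|X|^2
\qquad\text{while }k+2\le|X|\le N-1.
\]
So $|X|$ reaches $N-1$ before time $2/k\le\tau$ and never falls below it again. The event has probability at least $4q_j$, where $q_j=e^{-Ck^2}$. Consistency gives $n_j>n_{j-1}$ with
\[
\Pp\bigl(|Y_{n_j}(\tilde b^j)|>N/2\bigr)\ge3q_j.
\]
Choose $L$ such that, on an event $E$ of probability at least $1-q_j$, this run makes at most $L$ queries, all with $|x|\le L$.

\step{Step 2: hide a barrier.}
Apply Lemma~\ref{lem:barrier} to $\tilde b^j$ with $R=k^2$, $\Lambda=k^5$, and a small $\sigma$. It provides perturbations $g_v$, for $v\in[0,1]^d$, supported in closed sets $P_v$. If $v$ is uniform, any given point lies in $P_v$ with probability at most $C\sigma^d$. Choose $\sigma$ with $CL\sigma^d\le q_j$. By Fubini's theorem there is a $v$ for which
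\[
\Pp(E\text{ occurs and some query lies in }P_v)\le q_j.
\]
Set $b^j=\tilde b^j+g_v$, and choose $k_{j+1}>\max\{L,2C_0(N_j+1)\}$, where we take $C_0\ge1$ in \eqref{eq:gronwall}.

Let $b=\lim_jb^j$. It agrees with $\tilde b^j$ near every point of $\overline B(0,L)\setminus P_v$. Comparing runs with the same seed gives
\[
\E|Y_{n_j}(b)|^q\ge q_j(N_j/2)^q=2^{-q}e^{qk_j^3-Ck_j^2}\longrightarrow\infty.
\]
The squared Lebesgue $L^2$ norm of $g_v$ is polynomial in $k_j$, and both perturbations of round $j$ vanish on $B(0,k_j)$. By \eqref{eq:basic}, $\|b^j-b^{j-1}\|_{L^2(p_t)}\le Ce^{-ck_j^2}$ uniformly in $t$. This proves item~1 for large $k_1$, and \eqref{eq:tv} gives the total variation bound.

\step{Step 3: prove stability.}
Let $S$ be the supremum of $|Z^b|$ up to time $\tau$ or explosion. The drift is exact for $N_{j-1}+1\le|x|\le k_j$. Applying \eqref{eq:gronwall} until the process reaches radius $k_j$ gives
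\begin{equation}
S\wedge k_j\le C_0(N_{j-1}+1+\Xi).
\label{eq:S}
\end{equation}
Hence $\Pp(S\ge k_j)\le Ce^{-ck_j^2}$, which excludes explosion. Lemma~\ref{lem:barrier} gives $\Pp(S\ge k_j^2+2)\le Ce^{-ck_j^4}$. Split at radius $k_j^2+2$. Above that radius, use \eqref{eq:S} with $j+1$ and the Cauchy--Schwarz inequality. We obtain
\[
\E[S^q;\,k_j\le S<k_{j+1}]
\le C(k_j^2+2)^qe^{-ck_j^2}+C_qe^{qk_j^3-ck_j^4}.
\]
The right side is summable in $j$ for every $q$.
\end{proof}

\subsection{Further consequences and limits}

\paragraph{Fixed schedules.}
If the noise levels are chosen in advance, the obstruction holds in every dimension and for every exponent.

\begin{corollary}[Fixed schedules always fail]
\label{cor:fixed}
Let $d\ge1$, $2\le r<\infty$, and $\eps>0$. Fix a consistent point sampler whose $n$th algorithm queries only times in a finite set $\mathcal T_n$ that depends on neither the seed nor the field. There is a stable field $b$ with
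\[
\sup_u\E_{\pi_u}|b-b^*|^r\le\eps,\qquad \sup_u|Z^b_u-U_u|\le\eps\quad\text{almost surely},
\]
for which every positive moment of $Y_n(b)$ diverges along a subsequence.
\end{corollary}

\begin{proof}
Step 1 of the last proof is valid for all $d\ge1$. In Step 2, set $b^j=b^{j-1}+\omega_j(u)\tilde g_j$ instead. Here $0\le\omega_j\le1$ is smooth, equals $1$ near $\mathcal T_{n_j}$, and satisfies $\|\tilde g_j\|_\infty\int\omega_j\le c\eps2^{-j}$. The comparison of runs is unchanged. We have $|b-b^*|\le|x|^2\mathbf 1_{\{|x|>k_1\}}$, which gives the error bound. We also have $\int_0^\tau\|b(u,\cdot)-b^*(u,\cdot)\|_\infty\,du\le c\eps$. Since $b^*$ is Lipschitz, Gr\"onwall's inequality gives the pathwise bound and hence stability.
\end{proof}

\paragraph{The subsequence is necessary.}
For a general sampler, divergence along the whole sequence cannot be forced. The proof uses the ``true stages'' device of computability theory \cite{soare}.

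\begin{proposition}[Stability along a subsequence]
There is a consistent level sampler such that $\liminf_n\E|Y_n(b)|^2<\infty$ for every stable field $b$.
\end{proposition}

\begin{proof}
The law $\nu_n$ of the Euler--Maruyama endpoint with $n$ equal steps is determined by $n$ level queries. For a smooth nonexplosive field, $\nu_n$ converges weakly to $\Law(Z_\tau)$ by the standard localization argument; see Step 4 of \cite[Theorem 3.1]{zhou}. Thus $m_R(n)=\int(|x|\wedge R)^2d\nu_n$ converges for each integer $R\ge1$.

Create a record of $m_R(n)$ at stage $n=R$. Reset it to $m_R(n)$ at each later stage where the two differ by more than $1$. Let $R(n)$ be the least index created or reset at stage $n$. The $n$th algorithm computes the first $n$ stages and returns a draw from $\nu_n$ projected onto $\overline B(0,R(n)-1)$.

Each record is reset finitely often, so $R(n)\to\infty$ and the sampler is consistent. For infinitely many $n$ we have $R(n')\ge R(n)\ge2$ for all $n'\ge n$. For such $n$, the record with index $R=R(n)-1$ does not change at or after stage $n$. Hence $\E|Y_n|^2=m_R(n)\le\E|Z_\tau|^2+2$.
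\end{proof}

\section{Stability above the critical exponent and in dimension one}
\label{sec:positive}

The counterexamples change the endpoint law by modifying the drift on a set of vanishing measure. We now show that this is impossible when $r>2$ or $d=1$, and deduce that random queries then suffice. Write $\nu(\beta)=\Law(Z^\beta_\tau)$.

\subsection{Small sets cannot change the endpoint law}

\begin{proposition}[Continuity under convergence in measure]
\label{prop:continuity}
Assume $r>2$, or $r=2$ and $d=1$. Let $\beta_j,\beta$ be fields supported in one compact set. If $\beta_j\to\beta$ in Lebesgue measure and $\sup_j\|\beta_j\|_{L^r}<\infty$, then $\nu(\beta_j)\to\nu(\beta)$ weakly.
\end{proposition}

\begin{proof}
In this proof, constants may depend on anything except $j$ and the parameters $h,N$ introduced below.

If $r>2$, then $\beta_j\to\beta$ in $L^2$. The marginal densities of $Z^\beta$ are bounded, by the maximum principle. Girsanov's theorem gives $\mathrm{KL}(\nu(\beta)\|\nu(\beta_j))\le C\|\beta_j-\beta\|_{L^2}^2\to0$.

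Now let $d=1$ and $r=2$. We still have $\beta_j\to\beta$ in $L^1$. Let $\rho$ and $F$ be the density and distribution function of $Z_u^{\beta_j}$. In the rest of this proof, the subscripts $u$ and $x$ denote derivatives. The density is smooth and rapidly decreasing, and
\[
F_u=\tfrac12\rho_x-\beta_j\rho.
\]

\step{Step 1: bound the logarithmic gradient.}
Put $G=|\rho_x|/(1+\rho)$. Integration by parts gives
\[
\frac{d}{du}\int\bigl(\rho-\log(1+\rho)\bigr)dx
\le\int\bigl(-\tfrac12G^2+G|\beta_j|\bigr)dx
\le\int\bigl(-\tfrac14G^2+\beta_j^2\bigr)dx.
\]
The differentiated integral lies in $[0,1]$, so $\iint G^2\le C$. At each time $\int_{\{\rho>1\}}(1+\rho)\le2$, and therefore
\[
\sqrt{1+\max\rho}\le\sqrt2+\tfrac12\int_{\{\rho>1\}}G\sqrt{1+\rho}\,dx
\le\sqrt2+\|G(u,\cdot)\|_{L^2}.
\]
It follows that $\iint\rho^2\le C$. For $h\ge1$ we thus have
\begin{equation}
\iint_{\{\rho>h\}}\rho\le C/h,\qquad |\{x:\rho(u,x)>h\}|\le1/h.
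\label{eq:high}
\end{equation}

\step{Step 2: bound the flux through high densities.}
Fix a smooth $\alpha_0$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
\alpha(\rho)=\alpha_0(\rho/h),\qquad \gamma(\rho)=\alpha(\rho)-\rho\alpha'(\rho),\qquad A_h=\{h<\rho<2h\}.
\]
Then $|\gamma|\le C$, with $\gamma=0$ for $\rho\le h$ and $\gamma=1$ for $\rho\ge2h$. Using $F_x=\rho$, direct differentiation gives
\begin{equation}
\gamma F_u=(F\alpha)_u-(F\alpha'F_u)_x+F\alpha''\rho_xF_u.
\label{eq:identity}
\end{equation}
The functions $\alpha'$ and $\alpha''$ vanish outside $A_h$. On $A_h$,
\[
|\alpha'|\le C/h,\qquad|\alpha''|\le C/h^2,\qquad|\rho_x|+|F_u|\le Ch(G+|\beta_j|).
\]
Let $\psi$ be a fixed smooth function with $\psi,\psi_u,\psi_x$ bounded. Multiply \eqref{eq:identity} by $\psi$ and integrate the first two terms by parts. By \eqref{eq:high}, the first contributes $O(1/h)$, including its boundary terms. For the second, use $y\le1+y^2$ and $|A_h|\le\tau/h$. We obtain
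\[
\Bigl|\iint\gamma F_u\psi\Bigr|\le\frac Ch+C\iint_{A_h}(G^2+\beta_j^2).
\]
Also $\gamma\rho_x=\partial_x\int_0^\rho\gamma$, and $|\int_0^\rho\gamma|\le C\rho\mathbf 1_{\{\rho>h\}}$. Hence $|\iint\gamma\rho_x\psi|\le C/h$. Since $\beta_j\rho=\frac12\rho_x-F_u$,
\begin{equation}
\Bigl|\iint\gamma\beta_j\rho\psi\Bigr|\le\frac Ch+C\iint_{A_h}(G^2+\beta_j^2).
\label{eq:flux}
\end{equation}

\step{Step 3: choose a density level with little energy.}
Let $\phi$ solve $\phi_u+\beta\phi_x+\frac12\phi_{xx}=0$ with $\phi(\tau,\cdot)\in C_c^\infty$. All its derivatives are bounded, so we may take $\psi=\phi_x$. It\^o's formula gives
\[
\Delta_j:=\int\phi(\tau,\cdot)\,d\bigl(\nu(\beta_j)-\nu(\beta)\bigr)=\iint(\beta_j-\beta)\rho\psi.
\]
Split the integrand using $1=(1-\gamma)+\gamma$. Since $\beta$ is bounded, \eqref{eq:high} and \eqref{eq:flux} yield
\[
|\Delta_j|\le Ch\|\beta_j-\beta\|_{L^1}+\frac Ch+C\iint_{A_h}(G^2+\beta_j^2).
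\]
The sets $A_h$ for $h=2^N,2^{N+1},\dots,2^{2N-1}$ are disjoint. For one of them the last term is at most $C/N$. Thus
\[
|\Delta_j|\le C4^N\|\beta_j-\beta\|_{L^1}+C/N.
\]
Let $j\to\infty$ and then $N\to\infty$.
\end{proof}

\subsection{A sampler that converges on every stable field}

\begin{theorem}[Universal Wasserstein convergence]
\label{thm:positive}
Assume $r>2$, or $r=2$ and $d=1$. There is a consistent point sampler such that, for every stable field $b$ with $\mathcal E_r(b)<\infty$ and every $p\ge1$,
\[
W_p\bigl(\Law(Y_n(b)),\Law(Z^b_\tau)\bigr)\longrightarrow0.
\]
\end{theorem}

\begin{proof}
Fix $n$. Let $\mathcal G$ be the set of fields supported in $D=[0,\tau]\times\overline B(0,n+1)$. It is a separable metric space under
\[
\mathsf d(\beta,\beta')=\frac1{|D|}\int_D1\wedge|\beta-\beta'|.
\]
The subset $\mathcal G_0=\{\|\beta\|_{L^r}\le e^{n^3}\}$ is closed, by Fatou's lemma. Every $\beta\in\mathcal G$ satisfies
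\begin{equation}
\sup_u|Z_u^\beta|\le n+1+2\Xi.
\label{eq:compact}
\end{equation}
Proposition~\ref{prop:continuity} and \eqref{eq:compact} show that $\nu$ is continuous on $\mathcal G_0$ for the distance $W_n$. So for each $\beta\in\mathcal G$ there is $\eta(\beta)>0$ such that
\[
\beta'\in\mathcal G_0,\quad\mathsf d(\beta,\beta')\le3\eta(\beta)
\quad\Longrightarrow\quad W_n(\nu(\beta),\nu(\beta'))\le1/n.
\]
For $\beta\notin\mathcal G_0$, choose $\eta(\beta)$ so that the condition is vacuous. Countably many of the open balls with center $\beta$ and radius $\eta(\beta)$ cover $\mathcal G$. List their centers as $\beta_1,\beta_2,\dots$, repeating each infinitely often.

Let $0\le\chi_n\le1$ be a smooth cutoff equal to $1$ on $B(0,n)$ and supported in $B(0,n+1)$. For $i=1,2,\dots$, the $n$th algorithm estimates $\mathsf d(\chi_nb,\beta_i)$ from independent uniform points of $D$. It uses enough points that the error exceeds $\eta(\beta_i)$ with probability at most $2^{-i}e^{-n}$. At the first estimate not exceeding $2\eta(\beta_i)$, it returns a fresh draw from $\nu(\beta_i)$. A ball containing $\chi_nb$ is tested infinitely often, so the algorithm stops almost surely on every field.

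Suppose $\mathcal E_r(b)<\infty$. By \eqref{eq:basic}, $\|\chi_nb\|_{L^r}\le Ce^{Cn^2}(1+\mathcal E_r(b))$, so $\chi_nb\in\mathcal G_0$ for large $n$. With probability at least $1-e^{-n}$, the selected center satisfies $\mathsf d(\chi_nb,\beta_i)\le3\eta(\beta_i)$. Convexity of $W_p^p$ and \eqref{eq:compact} give, for large $n\ge p$,
\[
W_p^p\bigl(\Law(Y_n(b)),\nu(\chi_nb)\bigr)\le n^{-p}+C_pn^pe^{-n}.
\]
Finally, let $S=\sup_u|Z_u^b|$. The processes $Z^{\chi_nb}$ and $Z^b$ coincide on $\{S<n\}$, so
\[
W_p^p\bigl(\nu(\chi_nb),\nu(b)\bigr)\le\E\bigl[(2S+1+2\Xi)^p;\,S\ge n\bigr]\longrightarrow0
\]
when $b$ is stable. Test fields are stable and have finite error, so the sampler is consistent.
\end{proof}

\begin{corollary}[The exact boundary]
\label{cor:dichotomy}
Let $d\ge1$, $2\le r<\infty$, and $\eps>0$. A sampler whose output converges in $W_1$ to $\Law(Z^b_\tau)$ for every stable field with $\mathcal E_r(b)\le\eps$ exists if and only if $r>2$ or $d=1$. This holds both for point samplers and for level samplers.
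\end{corollary}

\begin{proof}
Existence is Theorem~\ref{thm:positive}. If $r=2$ and $d\ge2$, such a sampler would be consistent on test fields with $\mathcal E_2\le\eps$. Theorem~\ref{thm:main} then gives a field in the class on which it does not converge.
\end{proof}

\section{Discussion}

Zhou's remedy \cite[Theorem 4.3]{zhou} projects the denoiser onto a fixed bounded convex set that contains the data. It bounds all moments, but its limit is the projected process, which may differ from the learned one. Theorem~\ref{thm:main} shows that a bias of this kind is unavoidable for $d\ge2$. A sampler with bounded moments on all stable fields with $\mathcal E_2\le\eps$ must fail to converge to the learned law for some bounded, smooth, accurate denoiser. In particular, the radius of projection cannot be sent to infinity, at any rate, without losing the guarantee.

These results concern what can be certified. The counterexample depends on the sampler, and we do not claim that training produces it. Theorem~\ref{thm:positive} is an existence statement with no bound on cost, and Corollary~\ref{cor:fixed} shows that a point sampler with a fixed schedule cannot replace it. We leave open whether Theorem~\ref{thm:static} holds in dimension two.

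\appendix

\section{Transport in arbitrarily short time at bounded cost}

This appendix constructs the hidden part of the field in Theorem~\ref{thm:main}. The mass is cut into small pieces, and each piece is shrunk, moved, and expanded again.

\begin{lemma}[Droplet transport]
\label{lem:transport}
Let $d\ge2$, $m=4d$, and $z\in\R^d$ with $|z|=12$. Let $\psi\in C_c^\infty(B(0,5))$ be nonnegative, with $\|\psi\|_{C^1}\le H$ and $H\ge1$. For every $\theta\in(0,1)$ there are a smooth function $F\ge0$ and a smooth vector field $G$ on $[0,\theta]\times\R^d$, supported in $|x|\le18$, such that $\partial_uF+\nabla\cdot G=0$,
\[
(F,G)=(\psi^m,0)\ \text{ near }u=0,\qquad
(F,G)=(\psi(\cdot-z)^m,0)\ \text{ near }u=\theta,
\]
and
\[
\int_0^\theta\!\!\int\frac{|G|^2+|\nabla F|^2}{(1+F)^2}\,dx\,du\le CH^2.
\]
The constant $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Put $\lambda^2=\theta/(4d)$. Normalizing a bump function gives a smooth $\varphi\ge0$, supported in $[-1,1]^d$, with $\sum_{i\in\Z^d}\varphi(\cdot-i)^m=1$. Set
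\[
\psi_i(y)=\psi(\lambda(i+y))\varphi(y).
\]
Then $\|\psi_i\|_{C^1}\le CH$, and at most $C\lambda^{-d}$ of these functions are nonzero. For smooth curves $\sigma(u)\in(0,1]$ and $\gamma(u)$ in the segment from $0$ to $z$, define
\[
F_i=\sigma^{-d}\,\psi_i\Bigl(\frac{x-\lambda i-\gamma}{\lambda\sigma}\Bigr)^m,\qquad
G_i=F_i\Bigl(\gamma'+\frac{\sigma'}{\sigma}(x-\lambda i-\gamma)\Bigr).
\]
Each pair satisfies the continuity equation and is supported in $|x|\le17+2\lambda\sqrt d\le18$. Put $F=\sum_iF_i$ and $G=\sum_iG_i$. When $\sigma=1$, we have $F=\psi(\cdot-\gamma)^m$.

The supports of the $F_i$ have bounded overlap and total volume at most $C\sigma^d$. Furthermore,
\[
|G|\le F\bigl(|\gamma'|+C\lambda|\sigma'|\bigr),\qquad
|\nabla F_i|\le CH\lambda^{-1}\sigma^{-1-d/m}F_i^{1-1/m}.
\]
Since $F_i^{1-1/m}\le1+F$, $d/m=1/4$, and $d\ge2$, it follows that
\begin{equation}
\int\frac{|G|^2+|\nabla F|^2}{(1+F)^2}\,dx
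\le C\bigl(\sigma^2|\gamma'|^2+\lambda^2|\sigma'|^2+H^2\lambda^{-2}\sigma^{-1/2}\bigr).
\label{eq:rate}
\end{equation}

Start from $(\sigma,\gamma)=(1,0)$ and make three consecutive moves at constant speed. Decrease $\sigma$ to $\lambda^4$ in time $\lambda^2$. Move $\gamma$ to $z$ in time $\lambda^4$. Increase $\sigma$ to $1$ in time $\lambda^2$. These moves fit strictly inside $(0,\theta)$.

The first and third moves each contribute at most $C(1+H^2\int_0^1\sigma^{-1/2}d\sigma)$ to the time integral of \eqref{eq:rate}. The second contributes at most $C(\lambda^4+H^2)$. The idle time contributes at most $CH^2\theta\lambda^{-2}=4dCH^2$. Finally, mollify the two curves. Their derivatives stay bounded and $\sigma\ge\lambda^4$, so by dominated convergence a sufficiently fine mollification preserves the bound.
\end{proof}

\section{A static barrier of small volume}

This appendix constructs the hidden part of the field in Theorem~\ref{thm:static}. The drift is a truncated Doob transform with one pole in each cell of a fine lattice.

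\begin{lemma}[Sparse barrier]
\label{lem:barrier}
Let $d\ge3$, $R\ge2$, $\Lambda\ge1$, and $0<\sigma<1/8$. Let $\bar b$ be a field with $|\bar b|\le\Lambda$ on the shell $\Sigma=\{R\le|x|\le R+2\}$. There is $\lambda\in(0,1)$ such that, for every $v\in[0,1]^d$, some smooth $g_v:\R^d\to\R^d$ has the following properties.
\begin{enumerate}
\item It is supported in $\{R-1\le|x|\le R+3\}\cap P_v$, where
\[
P_v=\{x:\operatorname{dist}(x/\lambda-v,\Z^d)\le2\sigma\}.
\]
\item $\int|g_v|^2dx\le C\Lambda^2R^d$.
\item Every field $b$ equal to $\bar b+g_v$ on $\Sigma$ satisfies
\[
\Pp\bigl(\sup_u|Z^b_u|\ge R+2\bigr)\le\Pp(|Z_0|>R)+C\Lambda^2e^{-3\Lambda}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Step 1: define the traps.}
Let $\Gamma\ge1$ be a $\Z^d$-periodic Green function, normalized so that $\frac12\Delta\Gamma=1$ off $\Z^d$. Near the origin it is a positive multiple of $|y|^{2-d}$ plus a smooth function. On $[-\frac12,\frac12]^d$ we therefore have $\Gamma\asymp|y|^{2-d}$ and $|\nabla\Gamma|\le C|y|^{1-d}$. Also $|\nabla\Gamma|\ge\Gamma$ wherever $\Gamma$ is sufficiently large.

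Fix a smooth nondecreasing $\Theta$ with $\Theta(y)=y^3$ for $y\le1$ and $\Theta$ constant for $y\ge2$. Put
\[
\kappa=C_1\Lambda^2,\qquad h(x)=1+\kappa\lambda^2\Gamma(x/\lambda-v),\qquad H=A^3\Theta(h/A).
\]
We will choose $C_1\ge6$ depending only on $d$, then $\lambda$ small, and then $A\ge3$ large. The function $H\ge1$ is smooth, because it is constant near the poles.

Let $0\le\eta\le1$ be a smooth periodic cutoff that equals $1$ within distance $\sigma$ of $\Z^d$ and vanishes beyond distance $2\sigma$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $\Sigma$, and supported in $R-1\le|x|\le R+3$. Define
\[
g_v(x)=\chi(x)\,\eta(x/\lambda-v)\,\nabla\log H(x).
\]
Item~1 is immediate. In the cell coordinate $y$, with $y_0^{d-2}=\kappa\lambda^2$,
\[
|g_v|\le C|\nabla\log h|\le C\lambda^{-1}\min\bigl\{|y|^{-1},\,y_0^{d-2}|y|^{1-d}\bigr\}.
\]
Split the integral at $|y|=y_0$. Since $d\ge3$, the average of $|g_v|^2$ over a cell is at most $C\lambda^{-2}y_0^{d-2}=C\kappa$. This proves item~2.

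\step{Step 2: construct a Lyapunov function.}
Let $\mathcal A=\frac12\Delta+\bar b\cdot\nabla$ and $\phi(x)=\sinh^3(\Lambda(|x|-R)_+)$. Then $\phi$ is $C^2$, and $|\mathcal A\phi|\le C_2\Lambda^2(1+\phi)$ on $\Sigma$, where $C_2$ depends only on $d$. Take $C_1\ge C_2$. The product rule gives
\begin{equation}
(\mathcal A+\nabla\log H\cdot\nabla)\frac\phi H
=\frac1H\Bigl(\mathcal A\phi-\phi\,\frac{\mathcal AH}{H}\Bigr).
\label{eq:doob}
\end{equation}
On $\Sigma\cap\{h\le A\}$ we have $H=h^3$ and $\frac12\Delta h=\kappa$. Hence
\[
\frac{\mathcal AH}{H}=\frac{3\kappa}{h}+3|\nabla\log h|^2+3\bar b\cdot\nabla\log h
\ge\frac{3\kappa}h+2|\nabla\log h|^2-3\Lambda^2.
\]
If $h\le2$, this is at least $\kappa$. If $h>2$ and $\lambda$ is small, then $\Gamma>1/(\kappa\lambda^2)$ is large and $|\nabla\log h|\ge1/(2\lambda)$, so it is again at least $\kappa$. Thus \eqref{eq:doob} is at most $C_2\Lambda^2$ on $\Sigma\cap\{h\le A\}$.

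On the set where $\eta<1$, we have $h\to1$ and $\nabla h\to0$ uniformly as $\lambda\to0$. For small $\lambda$, we therefore have $H\le8$ there, and replacing $\nabla\log H$ by $g_v$ in \eqref{eq:doob} changes its value on $\Sigma$ by at most $1$. Fix such a $\lambda$. It does not depend on $v$ or $A$.

On $\Sigma\cap\{A\le h\le2A\}$ we have $|\nabla h|\le C'A^{(d-1)/(d-2)}\le C'A^2$, where $C'$ denotes constants independent of $A$. Consequently
\[
|\mathcal AH|\le C\bigl(A^2(\kappa+\Lambda|\nabla h|)+A|\nabla h|^2\bigr)\le C'A^5.
\]
Where $h>2A$, including at the poles, $\mathcal AH=0$. Since $H\ge A^3$ in both regions, \eqref{eq:doob} is at most $C'/A\le1$ there for large $A$. As $\phi$ vanishes for $|x|\le R$, we conclude that
\begin{equation}
\bigl(\tfrac12\Delta+b\cdot\nabla\bigr)\frac\phi H\le C\Lambda^2
\qquad\text{for }|x|\le R+2.
\label{eq:lyap}
\end{equation}

\step{Step 3: bound the crossing probability.}
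The set $P_v$ is a locally finite union of disjoint closed balls of diameter less than $1$. A continuous path from radius $R+1$ to radius $R+2$ must therefore visit a point between these radii that lies outside $P_v$. At that point $\phi/H\ge\frac18\sinh^3\Lambda$.

On $\{|Z_0|\le R\}$, the initial value of $\phi/H$ is zero. Stop the process when $\phi/H$ reaches $\frac18\sinh^3\Lambda$, when $|Z|$ reaches $R+2$, or at time $\tau$. It\^o's formula and \eqref{eq:lyap} give
\[
\tfrac18\sinh^3\Lambda\;\Pp\bigl(|Z_0|\le R,\ \sup_u|Z_u|\ge R+2\bigr)\le C\Lambda^2\tau.
\]
This proves item~3.
\end{proof}

\begin{thebibliography}{99}

\bibitem{zhou}
Y. Zhou. Score Accuracy Along the Forward Diffusion Does Not Certify Numerical Stability in Diffusion Sampling. arXiv:2607.08757, 2026. Theorem numbers refer to the version with this title.

\bibitem{sabanis}
S. Sabanis. A note on tamed Euler approximations. \emph{Electronic Communications in Probability}, 18(47):1--10, 2013.

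\bibitem{hjk}
M. Hutzenthaler, A. Jentzen, and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proceedings of the Royal Society A}, 467:1563--1576, 2011.

\bibitem{jmy}
A. Jentzen, T. M\"uller-Gronbach, and L. Yaroslavtseva. On stochastic differential equations with arbitrary slow convergence rates for strong approximation. arXiv:1506.02828, 2015.

\bibitem{my}
T. M\"uller-Gronbach and L. Yaroslavtseva. On hard quadrature problems for marginal distributions of SDEs with bounded smooth coefficients. arXiv:1603.08686, 2016.

\bibitem{xunprice}
Z. Xun and E. Price. Query Lower Bounds for Diffusion Sampling. arXiv:2604.10857, 2026.

\bibitem{wangzhang}
S. Wang and X. Zhang. Score Accuracy and the Query Complexity of Diffusion Sampling. arXiv:2612.27482, 2026.

\bibitem{gold}
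E. M. Gold. Language identification in the limit. \emph{Information and Control}, 10:447--474, 1967.

\bibitem{rt}
J. Rauch and M. Taylor. Potential and scattering theory on wildly perturbed domains. \emph{Journal of Functional Analysis}, 18:27--59, 1975.

\bibitem{cm}
D. Cioranescu and F. Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997.

\bibitem{bg}
M. Briane and P. G\'erard. A drift homogenization problem revisited. \emph{Annali della Scuola Normale Superiore di Pisa, Classe di Scienze}, 11:1--39, 2012.

\bibitem{dl}
R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Inventiones Mathematicae}, 98:511--547, 1989.

\bibitem{soare}
R. I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

\end{thebibliography}
\end{document}
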